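# Stable Limit Cycles in Lossless Networks of Improved Swing Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved swing equation of a generator with a feasible power deficit has two positive equilibrium speeds $\omega_u<\omega_s$, and every speed above $\omega_u$ converges to $\omega_s$. We determine how far this extends to lossless networks with constant loads. A solution with bounded angle differences synchronizes if its speeds stay in an open interval that does not contain both equilibrium speeds. No weaker condition on the interval works for all networks. For every feasible deficit, however small, and every open interval of positive speeds containing both, we construct a positively damped network with arbitrarily many exponentially stable limit cycles in that interval. The angle differences on these cycles are arbitrarily small. Up to a time scale, one machine can approximate any continuous periodic waveform with mean $\omega_s$ and values in the interval. The conventional swing equation has no such cycles. The size and parameters of the networks depend on the data and are not claimed to be realistic.

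## I. Introduction

Much of transient stability analysis rests on one property of the swing equation: in a lossless network with positive damping, machines whose angle differences remain bounded reach a common frequency [1]. Sustained oscillations without pole slipping are therefore attributed to further effects, such as transfer conductances or excitation control [2], [3], or are studied without damping [4].

The swing equation replaces the rotor speed by its nominal value when converting torque to power, and its validity has been questioned [5], [6]. The *improved swing equation* of Zhou and Ohsawa [5] avoids this approximation. Monshizadeh, De Persis, Monshizadeh and van der Schaft [7] estimated its region of attraction for one machine, connected to a constant load or to an infinite bus, and left multi-machine systems for future work. With a constant load, their Lyapunov function decreases above the lower equilibrium speed $\omega_u$. The whole half-line above $\omega_u$ was later shown to be attracted [8]. For networks, local stability was proved in [9], where the same equations describe inverters with capacitive inertia.

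A single machine that falls below $\omega_u$ stalls, whereas in a network its neighbors can pull it back. It is thus not evident whether $\omega_u$ matters for networks or only for a particular Lyapunov function. In this paper we show that it is the exact threshold. An open interval of speeds guarantees synchronization of all solutions with bounded angle differences, on all networks, if and only if it does not contain both equilibrium speeds (Corollary 1). Otherwise synchronization fails on an open set of initial conditions of some network, through stable limit cycles of nearly arbitrary shape (Theorem 2). To our knowledge, such cycles have not been exhibited before for this model.

Section II introduces the model, and Section III proves the elementary positive half. Section IV realizes prescribed waveforms in undamped networks. Its main observation is that a chain of machines with strongly graded inertias carries out Euler steps of the porous medium equation. Section V makes these oscillations attracting, using only further machines and positive damping. Section VI gives two examples.

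## II. Conventional and Improved Swing Networks

We consider
$$
\dot\theta_i=\omega_i,\qquad J_i\omega_i\dot\omega_i+D_i\omega_i(\omega_i-\omega^*)=P_i-\sum_j\gamma_{ij}\sin(\theta_i-\theta_j). \tag{1}
$$
Here $\theta_i\in\mathbb R$ is the rotor angle, $\omega_i>0$ the speed, $\omega^*>0$ the nominal speed, $J_i>0$ the inertia and $D_i>0$ the damping. The constant $P_i$ is the mechanical input minus the local load. The weights $\gamma_{ij}=\gamma_{ji}\ge0$ define a connected graph. The conventional model replaces $J_i\omega_i$ and $D_i\omega_i$ by $J_i\omega^*$ and $D_i\omega^*$.

As in [7], [9], we assume that the load is *feasible*, meaning that
$$
\Delta:=\omega^{*2}+4\frac{\sum_iP_i}{\sum_iD_i}>0 .
$$
The *equilibrium speeds* are
$$
\omega_s=\frac{\omega^*+\sqrt\Delta}{2},\qquad \omega_u=\frac{\omega^*-\sqrt\Delta}{2}.
$$
Thus $\omega_u>0$ exactly when there is a power deficit, $\sum_iP_i<0$. Put $p_i=P_i+D_i\omega_s\omega_u$ and
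$$
U(\theta)=-\sum_ip_i\theta_i-\sum_{i<j}\gamma_{ij}\cos(\theta_i-\theta_j).
$$
Since $\sum_ip_i=0$, the function $U$ depends only on angle differences, and (1) becomes
$$
J_i\omega_i\dot\omega_i=-D_i(\omega_i-\omega_s)(\omega_i-\omega_u)-\partial_iU. \tag{2}
$$

A solution on $[0,\infty)$ is *non-slipping* if all differences $\theta_i-\theta_j$ are bounded. It *synchronizes* if all speeds have a common limit. Periodicity and stability refer to the speeds and the real angle differences. A *stable limit cycle* is a nonconstant periodic orbit whose Floquet multipliers, except the trivial one, lie in the open unit disc. Such an orbit attracts a neighborhood exponentially and persists under small $C^1$ perturbations. We write $\langle\cdot\rangle$ for the mean over a period.

## III. Frequency Synchronization

### A. The Improved Model

**Theorem 1.** *Consider a non-slipping solution of (1). Assume that either $\omega_i(t)\ge\omega_u$ for all $i$ and all large $t$, or $\omega_i(t)\le\omega_s$ for all $i$ and all large $t$. Then the solution synchronizes.*

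*Proof.* For $c\in\mathbb R$ let
$$
V_c=\sum_iJ_i\Big(\frac{\omega_i^3}{3}-\frac{c\,\omega_i^2}{2}\Big)+U(\theta).
$$
From (2) and $\sum_i\partial_iU=0$ we get
$$
\dot V_c=-\sum_iD_i(\omega_i-c)(\omega_i-\omega_s)(\omega_i-\omega_u). \tag{3}
$$
Take $c=\omega_s$ in the first case and $c=\omega_u$ in the second. All terms of (3) then eventually have the same sign.

The gradient of $U$ is bounded, so (2) shows that the speeds are bounded. Hence $V_c$ is bounded and each term of (3) is integrable. Also, $\omega_i^2$ has a bounded derivative, so $\omega_i$ is uniformly continuous. By Barbalat's lemma each term tends to zero, and each speed converges to $\omega_s$ or $\omega_u$. The limits agree because the angle differences are bounded. ∎

*Remark 1.* Without a deficit, the first hypothesis holds automatically. The function $V_c$ is the Hamiltonian of the undamped equations in a rotating frame, and we claim no novelty for it.

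### B. Comparison with the Swing Equation

For the conventional model, set $\bar\omega=\omega^*-\omega_s\omega_u/\omega^*$. The function $\frac12\omega^*\sum_iJ_i(\omega_i-\bar\omega)^2+U$ has derivative $-\omega^*\sum_iD_i(\omega_i-\bar\omega)^2$. This gives the classical conclusion that every non-slipping solution synchronizes. In (3), by contrast, a machine below $\omega_u$ increases $V_{\omega_s}$. We will make brief, shallow visits below $\omega_u$ compensate for all other losses.

## IV. Machines Connected to an Infinite Bus

From now on $0<\omega_u<\omega_s$ are fixed, with $\omega_u+\omega_s=\omega^*$, and $r=\omega_u/\omega_s$. We describe a speed by either of the variables
$$
v=\frac{\omega}{\omega_s}-1>-1,\qquad e=v+\frac{v^2}{2}.
$$
The letters $v$ and $e$, with matching indices, are always related in this way. Let $Q(v)=v(v+1-r)$.

### A. Reduced Networks

A *reduced network* is a system
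$$
\dot x_i=v_i,\qquad m_i\dot e_i=-(Kx)_i-d_iQ(v_i),\qquad i=1,\dots,n, \tag{4}
$$
where $m_i>0$, $d_i\ge0$, and $K$ is symmetric with nonpositive off-diagonal entries and positive row sums. In particular, $K$ is positive definite. System (4) describes machines joined to each other, and to an infinite bus of speed $\omega_s$, by linearized lines.

Let $M=\operatorname{diag}(m_i)$. For $d=0$ the system is Hamiltonian, with momenta $Me$ and energy
$$
H=\sum_im_i\Big(\frac{v_i^2}{2}+\frac{v_i^3}{3}\Big)+\frac12x^\top Kx .
$$
Periodic solutions will be compared uniformly, after rescaling their periods to $2\pi$.

**Proposition 1.** *Let finitely many stable limit cycles of (4) be given, with all $d_i>0$. For small $\sigma>0$ there is a network (1) with machines $0,\dots,n$ and equilibrium speeds $\omega_u,\omega_s$ such that:*

1. *the state with equal angles and all speeds $\omega_s$ is exponentially stable;*
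2. *each given cycle yields a stable limit cycle with angle differences $O(\sigma)$, on which $v_0\to0$ and $v_1,\dots,v_n$ tend to the given functions as $\sigma\to0$.*

*Proof.* For distinct $i,j\ge1$ let $k_{ij}=-K_{ij}$. Put $k_{i0}=k_{0i}=\sum_jK_{ij}$ and $m_0=d_0=1/\sigma$. Choose
$$
J_i=\frac{\sigma m_i}{\omega_s^3},\qquad D_i=\frac{d_i}{\omega_s^2},\qquad \gamma_{ij}=\frac{k_{ij}}{\sigma},\qquad P_i=-D_i\omega_s\omega_u .
$$
The equilibrium speeds are as required, and $p=0$. The linearization at the synchronous state is $\omega_sJ\ddot\theta+\sqrt\Delta D\dot\theta+\mathcal L\theta=0$, where $\mathcal L$ is the Laplacian of a connected graph. This proves the first claim.

With $x_i=(\theta_i-\theta_0)/\sigma$ and the time $\omega_st/\sigma$, equations (2) read, for $i\ge1$,
$$
\begin{aligned}
\dot x_i&=v_i-v_0,\\
m_i\dot e_i&=-d_iQ(v_i)-\sum_{j\ne i}k_{ij}\,\sigma^{-1}\sin\big(\sigma(x_i-x_j)\big),\\
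\dot e_0&=-Q(v_0)+\sum_{j\ge1}k_{0j}\sin(\sigma x_j).
\end{aligned}
$$
This vector field extends smoothly to $\sigma=0$. There, $v_0=0$ is invariant and carries (4). A cycle of period $T$ acquires the single extra multiplier $\exp(-(1-r)T)<1$, so it persists for small $\sigma$. ∎

### B. Free Oscillation of One Machine

For $u=\sum_k(\alpha_k\cos kt+\beta_k\sin kt)$, write $\|u\|_W=\sum_k(|\alpha_k|+|\beta_k|)$ and $[u]_k=\alpha_k$. This norm is submultiplicative.

**Proposition 2.** *For every small $A>0$ there is $h_1>0$ such that $h_1\ddot e+v=0$ has a solution*
$$
v=\phi(t)=-\sum_{k\ge1}a_k\cos kt,\qquad a_1=A,\quad a_k>0,\quad \sum_{k\ge2}a_k\le\frac A2 .
$$
*At this solution, the period has a negative derivative with respect to the energy.*

*Proof.* The equation $\ddot e+v=0$ has an analytic nondegenerate center. Take a small solution of period $T$ with its minimum at $t=0$, and rescale its period to $2\pi$. It solves $h\ddot e+v=0$ with $h=(2\pi/T)^2$, and $v$ is even with mean zero. These solutions are parametrized analytically by $A=[u]_1$, where $u=-v$. We have $h=1+O(A)$ and $\|u-A\cos t\|_W=O(A^2)$. The coefficients $a_k=[u]_k$ satisfy
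$$
(hk^2-1)a_k=\tfrac12hk^2[u^2]_k. \tag{5}
$$
For $k=2$ this gives $a_2=A^2/3+O(A^3)$. Then $[u^2]_1=A^3/3+O(A^4)$, and $k=1$ gives $h=1+A^2/6+O(A^3)$. Thus $dT/dA<0$ for small $A>0$, while the energy has a positive derivative in $A$.

By (5), $z=u-A\cos t$ is a fixed point of
$$
z\mapsto\sum_{k\ge2}\frac{hk^2}{2(hk^2-1)}\big[(A\cos t+z)^2\big]_k\cos kt .
$$
For small $A$ this is a contraction of the ball $\|z\|_W\le A/2$ of cosine series, and it preserves nonnegativity of coefficients. Iteration from zero gives $a_k\ge0$. Now (5) yields $a_{k+1}\ge a_1a_k/4$, so all $a_k$ are positive. ∎

### C. Cascades

Fix an open interval $I$ with $0\in I\subset(-1,\infty)$. A *waveform* is a continuous $2\pi$-periodic function with mean zero and values in $I$. Fix $A$ so small that $\phi$ is a waveform.

For a waveform $v$ and $h>0$, let $\operatorname{tr}(v,h)$ be the trace of the monodromy matrix over $[0,2\pi]$ of Hill's equation
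$$
h\ddot y+\frac{y}{1+v(t)}=0. \tag{6}
$$
We use three classical facts [10, Chs. 1–2], [11, Ch. 1].

- The trace is an entire function of $1/h$, equal to $2$ at $1/h=0$.
- There are arbitrarily small $h>0$ with $|\operatorname{tr}(v,h)|<2$.
- If $v$ is even and $y_1,y_2$ are the solutions with initial data $(1,0)$ and $(0,1)$, then
$$
\operatorname{tr}(v,h)=2+4\dot y_1(\pi)y_2(\pi). \tag{7}
$$

A *cascade* is a finite list of $C^2$ waveforms $v_1=\phi,v_2,\dots,v_n$, with constants $h_i>0$, such that
$$
h_i\ddot e_i+v_i=\sum_{j<i}c_{ij}v_j,\qquad c_{ij}\ge0,\quad\sum_jc_{ij}<1, \tag{8}
$$
and the numbers $\operatorname{tr}(v_i,h_i)$, $i\ge2$, are distinct and lie in $(-2,2)$. Each machine is driven by the earlier ones and does not act back on them. An *extension* appends finitely many machines. An *output* is a sum $\sum_jc_jv_j$ with $c_j\ge0$ and $\sum_jc_j<1$.

Let $\mathcal S$ be the set of continuous $2\pi$-periodic functions $u$ such that every cascade has extensions with outputs arbitrarily close to $u$ in the uniform norm. It is closed and contains $0$ and $\phi$. It is convex, because one can extend twice and combine the two outputs.

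**Proposition 3.** *Let $w_0,w_1\in\mathcal S$. Let $(v_\tau,h_\tau)$, $\tau\in[0,1]$, be a continuous family in $C^2\times(0,\infty)$ of waveforms and constants with*
$$
h_\tau\ddot e_\tau+v_\tau=(1-\tau)w_0+\tau w_1 .
$$
*Assume that $\operatorname{tr}(v_\tau,h_\tau)$ lies in $(-2,2)$ and is not constant. Then, for every $\delta>0$, every cascade has an extension whose last waveform is within $\delta$ of some $v_\tau$.*

*Proof.* Extend the cascade until it has outputs $\tilde w_0,\tilde w_1$ close to $w_0,w_1$. The derivative of $e\mapsto h_\tau\ddot e+v$ at $e_\tau$ is the operator in (6). It is invertible from periodic $C^2$ functions to periodic continuous functions, since $1$ is not a multiplier.

By compactness, the implicit function theorem applies uniformly in $\tau$. It gives a continuous family $\tilde v_\tau$, close to $v_\tau$, with right-hand sides $(1-\tau)\tilde w_0+\tau\tilde w_1$. Integrating the equation shows that $\tilde v_\tau$ has mean zero.

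If the approximation is close enough, the $\tilde v_\tau$ are waveforms and their trace is nonconstant with values in $(-2,2)$. The trace therefore takes a value not yet used in the cascade. Append the corresponding machine. ∎

**Proposition 4.** *The set $\mathcal S$ contains every $u$ with mean zero and $\|u\|_W\le A/2$.*

*Proof.* We first prove a locking rule. Let $\psi(t)=\phi(k(t-t_0))$ for an integer $k\ge1$. If some smooth $u\in\mathcal S$ is even about $t_0$ and satisfies $\langle u\psi\rangle>0$, then $\psi\in\mathcal S$.

For the calculation, move the time origin to $t_0$. Put $h=h_1/k^2$ and consider
$$
h\ddot e+v=\sigma u. \tag{9}
$$
At $\sigma=0$ it has the solution $e_0=\psi+\psi^2/2$, with $\ddot e_0(0)>0$. Also $\ddot e_0(\pi)\ne0$, because $\pi$ is a turning point.

Let $e(t;b)$ be the unforced solution with initial data $(b,0)$, and let $T(b)$ be its minimal period. At $b=e_0(0)$ the energy has derivative $\psi(0)<0$ in $b$, so $T'(b)>0$ by Proposition 2. Differentiating $\dot e(kT(b)/2;b)=0$ gives
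$$
\dot y_1(\pi)=-\tfrac k2T'(b)\,\ddot e_0(\pi)\ne0. \tag{10}
$$
Hence (6) has no nonzero even $2\pi$-periodic solution. The implicit function theorem, applied to even functions, gives even periodic solutions $e_\sigma$ of (9).

The function $\dot e_\sigma$ vanishes at $0$ and $\pi$. It solves (6) for $v_\sigma$, with right-hand side $\sigma\dot u$. Multiplying by the corresponding $y_2$ and integrating gives
$$
h\,y_2(\pi)\,\ddot e_\sigma(\pi)=\sigma\int_0^\pi y_2\dot u\,dt
=\frac{\pi\langle u\psi\rangle}{h\,\ddot e_0(0)}\,\sigma+O(\sigma^2).
$$
The last step uses $y_2=\dot e_0/\ddot e_0(0)$ at $\sigma=0$ and an integration by parts. With (7) and (10), we obtain
$$
\operatorname{tr}(v_\sigma,h)=2-\frac{2\pi kT'(b)\langle u\psi\rangle}{h^2\ddot e_0(0)}\,\sigma+O(\sigma^2).
$$
Proposition 3 therefore applies to $\sigma\in[\sigma_0,2\sigma_0]$ for small $\sigma_0>0$. Letting $\sigma_0$ and $\delta$ tend to zero proves the rule.

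By Proposition 2,
$$
\langle\phi(t)\phi(kt)\rangle=\tfrac12\sum_la_la_{kl}>0.
$$
The rule with $u=\phi$ gives $\phi(kt)\in\mathcal S$ for all $k$. Next take $t_0=j\pi/(2k)$ and $u=\phi(4kt)=\phi(4k(t-t_0))$. The rule gives $\phi(kt-j\pi/2)\in\mathcal S$ for $j=0,1,2,3$. These functions equal $\pm A\cos kt$ and $\pm A\sin kt$, up to errors of $W$-norm at most $A/2$.

Consequently, any $u$ with mean zero and finite $W$-norm is a nonnegative combination of elements of $\mathcal S$, of total weight $\|u\|_W/A$, plus a remainder of norm at most $\|u\|_W/2$. Repeat this with the successive remainders. The total weight is at most $2\|u\|_W/A\le1$. Since $\mathcal S$ is closed, convex and contains $0$, the claim follows. ∎

We now pass from small waveforms to all waveforms. By (8), a machine with waveform $v$ requires the input $v+h\ddot e$. This is one Euler step of
$$
\partial_sv=\tfrac12\,\partial_t^2(1+v)^2,
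$$
the porous medium equation with physical time $t$ as its space variable. Its solutions flatten as $s$ increases. A large waveform can therefore be traced back, machine by machine, to a small one.

**Proposition 5.** *For every waveform $g$, every cascade has extensions whose last waveform is arbitrarily close to $g$.*

*Proof.* By mollification we may assume that $g$ is smooth. Choose $\lambda>1$ such that $\lambda g$ is a waveform, and put $c=\min(1+\lambda g)>0$. Fix $S>36\langle g^2\rangle/(cA^2)$, and then $0<\kappa\le c/2$ with $\exp(\kappa S)\le\lambda$. Consider
$$
\partial_sv=\partial_t\big((1+v)\partial_tv\big)+\kappa v,\qquad v(0,\cdot)=g. \tag{11}
$$
If $1+v$ is replaced by a smooth coefficient bounded between positive constants, this periodic problem has a global smooth solution and obeys the comparison principle [12, Ch. V]. Make such a replacement outside the range of $\lambda g$. Comparison with $\exp(\kappa s)\min g$ and $\exp(\kappa s)\max g$ keeps the solution in that range for $s\le S$. Thus (11) has a smooth solution on $[0,S]$. Its mean remains zero, so each $v(s):=v(s,\cdot)$ is a waveform.

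Wirtinger's inequality gives
$$
\tfrac12\partial_s\langle v^2\rangle=-\langle(1+v)\dot v^2\rangle+\kappa\langle v^2\rangle\le-\tfrac c2\langle\dot v^2\rangle .
$$
Hence $\langle\dot v^2\rangle\le\langle g^2\rangle/(cS)$ at some $s_1\in(0,S)$. By Cauchy–Schwarz, $\|v\|_W\le3\langle\dot v^2\rangle^{1/2}$. Proposition 4 now shows that $v(s)\in\mathcal S$ for $s$ near $s_1$.

Taylor's formula and (11) give, uniformly for $0\le s<s+h\le S$,
$$
v(s)+h\ddot e(s)=(1-\kappa h)\,v(s+h)+\kappa h\,w_{s,h},\qquad \|w_{s,h}\|_W=O(h),
$$
where $w_{s,h}$ has mean zero. By Proposition 4 and convexity, there is $h_0>0$ such that, for $h<h_0$,
$$
v(s+h)\in\mathcal S\quad\Longrightarrow\quad v(s)+h\ddot e(s)\in\mathcal S. \tag{12}
$$

Let $s_0\in[0,s_1)$ be the least number such that $v(s)\in\mathcal S$ throughout $[s_0,s_1]$. Choose $0<h'<\min(h_0,s_1-s_0)$ with $|\operatorname{tr}(v(s_0),h')|<2$. For $s\ge0$ near $s_0$ and $h$ near $h'$, we have $s+h\in[s_0,s_1]$ and $|\operatorname{tr}(v(s),h)|<2$. By analyticity, this trace is not constant on any interval of $h$.

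In view of (12), Proposition 3 applies with $v_\tau\equiv v(s)$ and $h_\tau$ affine in $\tau$. The assertion therefore holds for all these $v(s)$, and in particular they belong to $\mathcal S$. Minimality forces $s_0=0$, and $v(0)=g$. ∎

### D. Reciprocal Lines

Actual lines act in both directions. We restore this by Poincaré's continuation method for systems with a first integral [13].

Call a periodic orbit of an undamped reduced network *regular* if:

- it has $2n-2$ simple nonreal multipliers on the unit circle;
- it belongs to a smooth family $\Gamma_E$, parametrized by $E=H$, whose period satisfies $T'(E)\ne0$.

Nearby members of the family are also regular. Indeed, the multipliers of a Hamiltonian system are symmetric under $\rho\mapsto1/\bar\rho$, so a simple one cannot leave the unit circle.

**Proposition 6.** *For every cascade there are undamped reduced networks with regular orbits whose functions $v_1,\dots,v_n$ are arbitrarily close to those of the cascade.*

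*Proof.* For $\mu>0$ set
$$
m_i=\mu^{i-1},\qquad K_{ii}=\frac{m_i}{h_i},\qquad K_{ij}=K_{ji}=-\frac{m_ic_{ij}}{h_i}\quad(j<i).
$$
The matrix $L_\mu=M^{-1}K$ is polynomial in $\mu$. At $\mu=0$ it is lower triangular, with row sums $(1-\sum_jc_{ij})/h_i>0$. So these data define a reduced network for small $\mu>0$.

The system $\dot x=v$, $\dot e=-L_\mu x$ and its first integral $H$ extend smoothly to $\mu=0$. There the cascade gives a periodic orbit, with $x=-L_0^{-1}\dot e$. The integral reduces to the energy of machine 1, whose gradient does not vanish on the orbit. The variational equation is block triangular, with diagonal blocks equivalent to (6). The first block has multipliers $1,1$. The others give $2n-2$ distinct nonreal multipliers on the unit circle.

Use $H$ as a coordinate on a transversal section. The return map preserves $H$, and its derivative within the level set has no eigenvalue $1$. The implicit function theorem gives periodic orbits depending smoothly on $(\mu,E)$. At $\mu=0$ their period is that of machine 1, so $\partial_ET<0$ by Proposition 2, and this inequality persists. For small $\mu>0$ the system is Hamiltonian, so the simple multipliers remain on the circle. ∎

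## V. Damped Machines Connected to Constant Loads

### A. Stabilization

In (4) we have $\dot H=-\sum_id_iv_iQ(v_i)$. A machine with $\langle vQ(v)\rangle<0$ thus supplies energy, but it may also destabilize other modes. We control these with tuned vibration absorbers [14], using Krein's invariant form [15] to choose the tuning.

**Proposition 7.** *Let $\Gamma_{E_0}$ be a regular orbit of an undamped reduced network with $n$ machines. Assume that $\langle v_jQ(v_j)\rangle<0$ on it for some $j$. Then there are reduced networks with $2n$ machines, all positively damped, having stable limit cycles arbitrarily close to $\Gamma_{E_0}\times\{0\}$.*

*Proof.* Choose $b_j=1$ and the other $b_i>0$ so small that
$$
B(E):=-\sum_ib_i\langle v_iQ(v_i)\rangle_{\Gamma_E}>0
$$
near $E_0$. Give machine $i$ the damping $\eta^2\beta b_i$, with $\eta,\beta>0$ to be chosen.

Add machines labeled $a=0,\dots,n-1$. Added machine $a$ has inertia $1$, damping $\zeta_a/(1-r)>0$, diagonal stiffness entry $\lambda_a^2>0$, and off-diagonal entry $-\eta$ with one old machine $j_a$. For small $\eta$ all row sums remain positive. Write its state $(x,e)$ as $\eta(y_a,z_a)$. The equations become
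$$
\begin{aligned}
\dot x&=v, & M\dot e&=-Kx+\eta^2f,\\
\dot y_a&=z_a+O(\eta), & \dot z_a&=-\lambda_a^2y_a-\zeta_az_a+x_{j_a}+O(\eta),
\end{aligned} \tag{13}
$$
where $f_i=-\beta b_iQ(v_i)+\sum_{a:\,j_a=i}y_a$. They are smooth at $\eta=0$. There the added machines are stable linear filters with frequency responses
$$
G_a(\lambda)=\frac1{\lambda_a^2-\lambda^2+\mathrm i\zeta_a\lambda},
$$
and each $\Gamma_E$ lifts to a unique periodic orbit of (13).

The energy of the old machines satisfies $\dot H=\eta^2v^\top f$. Let $\nu=2\pi/T(E)$, and let $\hat x_k$ be the Fourier coefficients of $x$ on $\Gamma_E$. On the lifted orbit,
$$
F(E):=\langle v^\top f\rangle=\beta B(E)-\sum_aR_a(E),\qquad
R_a=\zeta_a\sum_{k\in\mathbb Z}k^2\nu^2\,|G_a(k\nu)\,\hat x_{k,j_a}|^2. \tag{14}
$$

*Step 1: the amplitude.* Choose $j_0$ and $k\ge1$ with $\hat x_{k,j_0}(E_0)\ne0$, and set $\lambda_0=k\nu(E_0)$. Since $T'\ne0$, there is $E_1<E_0$, as close as we wish, with $\lambda_0\notin\nu(E_1)\mathbb Z$. As $\zeta_0\to0$, we have $R_0(E_1)\to0$ and $R_0(E_0)\to\infty$.

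Fix $\zeta_0$ so that $R_0/B$ is larger at $E_0$ than at $E_1$. Then $(R_0/B)'(E_*)>0$ for some $E_*\in(E_1,E_0)$. Set $\beta=(R_0/B)(E_*)$. This is positive, since a zero of the nonnegative function $R_0/B$ would be a critical point. Now $\beta B-R_0$ vanishes at $E_*$ with negative slope.

*Step 2: the other modes.* The variational equation of $\Gamma_E$ is
$$
\dot\xi_i=\frac{\chi_i}{1+v_i},\qquad M\dot\chi=-K\xi .
$$
It conserves the nondegenerate Hermitian form $\mathcal I=\operatorname{Im}(\bar\xi^\top M\chi)$. An eigenvector for a simple multiplier on the unit circle is orthogonal, for this form, to all other generalized eigenspaces. Hence $\mathcal I\ne0$ on it. Complex conjugation reverses the sign of $\mathcal I$.

From each of the $n-1$ conjugate pairs, select the multiplier $\rho_a$ with $\mathcal I>0$, where $a=1,\dots,n-1$. Choose its Floquet solution smoothly in $E$ and expand
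$$
\xi^a=\sum_{\lambda\in\Lambda_a}\xi^a_\lambda\exp(\mathrm i\lambda t),\qquad \Lambda_a=\{\lambda\in\mathbb R:\exp(\mathrm i\lambda T)=\rho_a\}.
$$
Since $M\dot\chi=-K\xi$, averaging gives
$$
0<\mathcal I=\sum_{\lambda\in\Lambda_a}\frac{(\bar\xi^a_\lambda)^\top K\xi^a_\lambda}{\lambda}.
$$
As $K$ is positive definite, a positive frequency occurs. At $E=E_*$, choose $\lambda_a\in\Lambda_a$ and $j_a$ with $\lambda_a>0$ and $\xi^a_{\lambda_a,j_a}\ne0$. Set $\zeta_a=\zeta$ for all $a\ge1$.

The multipliers are simple and nonreal. Thus, at $E_*$ and for distinct $a,a'\ge1$,
$$
\pm\lambda_a\notin\nu\mathbb Z,\qquad \pm\lambda_a\notin\Lambda_{a'},\qquad -\lambda_a\notin\Lambda_a. \tag{15}
$$
The first relation gives $R_a=O(\zeta)$ in $C^1$ on a fixed neighborhood of $E_*$, for $a\ge1$. Hence $F$ has a zero $E_\zeta=E_*+O(\zeta)$ with $F'(E_\zeta)<0$.

At $E_\zeta$, lift the $a$th Floquet solution to (13) with $\eta=0$, and let $\delta f$ be the resulting variation of $f$. Then
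$$
N_a:=\big\langle\operatorname{Im}\big((\bar\xi^a)^\top\delta f\big)\big\rangle
=O(1)+\sum_{a'=0}^{n-1}\sum_{\lambda\in\Lambda_a}|\xi^a_{\lambda,j_{a'}}|^2\operatorname{Im}G_{a'}(\lambda),
$$
where the first term comes from the damping of the old machines. Recall that $\zeta_0$ is fixed. By (15), the double sum stays bounded as $\zeta\to0$ after removing the single term with $a'=a$ and $\lambda=\lambda_a+O(\zeta)$. In that term the Fourier coefficient is bounded away from zero, and
$$
\operatorname{Im}G_a(\lambda)=-\frac{\zeta\lambda}{(\lambda_a^2-\lambda^2)^2+\zeta^2\lambda^2}\le-\frac C\zeta
$$
for some $C>0$. Fix $\zeta$ so small that every $N_a$ is negative.

*Step 3: small coupling.* Take a section transversal to the lifted orbit, with coordinates $(E,w)$, where $E=H$. The return map of (13) has the form
$$
(E,w)\mapsto\big(E+\eta^2X(E,w,\eta),\;Y(E,w,\eta)\big),
$$
with $X$ and $Y$ smooth. On the lifted orbit at $\eta=0$, the eigenvalues of $Y_w$ are the $\rho_a,\bar\rho_a$ and $2n$ filter multipliers inside the unit disc. So $Y=w$ can be solved as $w=w(E,\eta)$. Moreover,
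$$
X(E,w(E,0),0)=T(E)F(E).
$$
The simple zero $E_\zeta$ therefore continues to a periodic orbit for small $\eta>0$.

The filter multipliers stay inside the disc. The return map has one simple, hence real, multiplier $\rho$ near $1$. A Schur complement gives
$$
\rho-1=\eta^2\big(X_E+X_w(\rho-Y_w)^{-1}Y_E\big)=\eta^2\big((TF)'(E_\zeta)+o(1)\big)<0 .
$$
Finally, let $\rho$ be the multiplier near $\rho_a$. By simplicity, its Floquet solution can be chosen to converge to the one used in Step 2. The variational equation of (13) gives the exact identity $\dot{\mathcal I}=\eta^2\operatorname{Im}(\bar\xi^\top\delta f)$. Integrating over a period yields
$$
(|\rho|^2-1)\,\mathcal I(0)=\eta^2\big(TN_a+o(1)\big).
$$
Since $\mathcal I(0)>0$, we get $|\rho|<1$, and likewise for $\bar\rho$. The orbit is thus a stable limit cycle. It is as close to $\Gamma_{E_0}\times\{0\}$ as required when $E_0-E_1$, $\zeta$ and $\eta$ are chosen small, in this order. ∎

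### B. Limit Cycles

**Theorem 2.** *Let $0<\omega_u<\omega_s$ with $\omega_u+\omega_s=\omega^*$, and let $\Omega\subset(0,\infty)$ be an open interval containing both. Let $\epsilon>0$, and let $g_1,\dots,g_N$ be continuous $2\pi$-periodic functions with values in $\Omega$ and mean $\omega_s$.*

*Then there is a network (1) with equilibrium speeds $\omega_u,\omega_s$ that has an exponentially stable synchronous state and $N$ distinct stable limit cycles. On each of these cycles, all speeds lie in $\Omega$ and $|\theta_i-\theta_j|<\epsilon$ for all $i,j$. On the $\ell$th cycle, of period $T_\ell$, some machine $i$ satisfies*
$$
|\omega_i(t)-g_\ell(2\pi t/T_\ell)|<\epsilon\quad\text{for all }t,
$$
*for a suitable time origin.*

*Proof.* Take $I=\{\omega/\omega_s-1:\omega\in\Omega\}$, which contains $[r-1,0]$. Choose $b>1-r$ with $-b\in I$. Consider the periodic step function equal to $-b$ during a fraction $\tau$ of the period, and to $b\tau/(1-\tau)$ otherwise. It has mean zero. For small $\tau$ its values lie in $I$, and
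$$
\langle vQ(v)\rangle=\tau b^2(1-r-b)+O(\tau^2)<0 .
$$
Mollification gives a waveform $v_*$ with $\langle v_*Q(v_*)\rangle<0$.

Fix $\ell$. Two applications of Proposition 5 give a cascade containing approximations of $v_*$ and of $g_\ell/\omega_s-1$. Proposition 6 turns it into a regular orbit. If the approximations are close enough, Proposition 7 applies to that orbit. We obtain a positively damped reduced network with a stable limit cycle on which all $v_i$ lie in $I$ and one of them approximates $g_\ell/\omega_s-1$.

Take the direct sum of these $N$ reduced networks. Each summand has an exponentially stable origin, since its linearization is
$$
M\ddot x+(1-r)\operatorname{diag}(d_i)\dot x+Kx=0.
$$
Letting one summand oscillate while the others rest gives $N$ disjoint stable limit cycles. Proposition 1 completes the proof. ∎

**Corollary 1.** *Fix $\omega^*>0$, $\Delta>0$ and an open interval $\Omega\subset(0,\infty)$. The following are equivalent.*

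1. *In every network (1) with these values of $\omega^*$ and $\Delta$, every non-slipping solution with speeds in $\Omega$ synchronizes.*
2. *No such network has a stable limit cycle with speeds in $\Omega$.*
3. *The interval $\Omega$ does not contain both $\omega_u$ and $\omega_s$.*

*In particular, all non-slipping solutions of all such networks synchronize if and only if there is no power deficit.*

*Proof.* Statement 1 implies 2, and 2 implies 3 by Theorem 2. Under 3, the interval lies above $\omega_u$ or below $\omega_s$, so Theorem 1 gives 1. For the last assertion take $\Omega=(0,\infty)$. ∎

*Remark 2.* The cycles persist under small changes of the parameters. Requiring $|\theta_i-\theta_j|<\pi/2$, or imposing any smaller positive bound on the angles, does not alter Corollary 1.

*Remark 3.* The construction gives no bound on the number of machines or on the ratios of their parameters. The last scaling also makes the periods short, so a phasor description of physical lines need not be accurate on these cycles. The results delimit what can be proved about model (1). They do not predict oscillations in a particular grid.

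## VI. Examples

### A. A Moderate Deficit

The first example of [7] has $\omega^*=2\pi\cdot60$, $D\omega^*=0.04$ and a deficit of $1$ pu. Its equilibrium frequencies are approximately $4.28$ Hz and $55.72$ Hz. Consider networks with the same total damping and deficit.

By Theorem 1, every non-slipping solution that stays above $4.3$ Hz synchronizes, and so does every one that stays below $55.7$ Hz. By Theorem 2, some such network has a stable limit cycle between $4.2$ Hz and $55.8$ Hz. The totals can be matched because multiplying all $J_i,D_i,P_i,\gamma_{ij}$ by one positive constant does not change (1).

### B. Three Machines

Suppose that $r>5/7$. Equivalently, the deficit exceeds $35/36$ of its feasibility limit $\frac14\omega^{*2}\sum_iD_i$. If no speed interval is prescribed, three machines then suffice for a stable limit cycle.

Take $n=1$, $m_1=K=1$ and $d_1=0$ in (4). For $0<E<1/6$, the level $H=E$ is a closed orbit in the $(x,v)$ plane. By Green's theorem,
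$$
\frac{\langle v^3\rangle}{\langle v^2\rangle}=\frac{\oint v^2\,dx}{\oint v\,dx}=2\bar v,
$$
where $\bar v$ is the centroid coordinate of the enclosed region. As $E\to1/6$, the limiting region has width proportional to $w\sqrt{3-2w}$, where $w=1+v\in[0,3/2]$. Its centroid is at $w=6/7$, by the integral familiar from the Bogdanov–Takens bifurcation. Therefore
$$
\frac{\langle vQ(v)\rangle}{\langle v^2\rangle}\longrightarrow\frac57-r<0 .
$$
The period is analytic in $E$, and it is nonconstant by Proposition 2. So there are regular orbits with $\langle vQ(v)\rangle<0$. Proposition 7 adds one machine, and Proposition 1 adds another.

## VII. Conclusion and Future Work

The lower equilibrium speed in the single-machine analysis of [7] remains the exact threshold over all lossless networks with constant loads. Non-slipping solutions that stay above it synchronize. Under any feasible deficit, allowing an arbitrarily small margin below it admits networks with many stable limit cycles, all absent from the conventional model. Open questions include the least number of machines needed for a given deficit, and whether such cycles can occur when all ratios $D_i/J_i$ are equal.
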